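\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{\bf Mutual information of doubly correlated matrix channels:
the large-$N$ expansion to all orders, with a uniform and exponentially small remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mutual information $f(H)=\log\det(1+PH^\dagger SH)$, where $H$ is an $m\times n$ zero mean circular complex Gaussian matrix with $E[H_{ik}H^*_{jl}]=\frac1nC_{ij}D_{kl}$. Sengupta and Mitra obtained its expectation and variance for large matrices from a replica saddle point. We prove that the whole perturbation series about this saddle point is an asymptotic expansion of $\log E[e^{zf}]$. The remainder is governed by one explicit number $\Lambda\ge n/(P\|S\|\|C\|\|D\|)$. If $\Lambda>2$ and $z$ lies in a small disc about the origin, the error after $J-1$ corrections is at most $(KJ/\Lambda)^J$. Neither $K$ nor the disc depends on $m,n,C,D,S,P$ or $J$. A suitable truncation therefore gives each cumulant with an error exponentially small in $\Lambda$. The bound extends to any fixed disc, with a larger constant, when $\Lambda$ exceeds a suitable multiple of one plus the saddle point variance. An example shows that the bound is optimal up to the value of $K$. When $\Tr C=m$, $\Tr D=n$, and $P$, $m/n$, $\|C\|$, $\|D\|$ are bounded, we also obtain the ergodic capacity with an error exponentially small in $n$.
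\end{abstract}

\section{Introduction}

The mutual information of a fading multi-antenna link is a random variable, and its exact distribution is unwieldy when the fading is correlated at both ends. Sengupta and Mitra \cite{SM} computed its expectation and variance for large arrays by the replica method. Their formulae are the first two terms of a perturbation series about a saddle point. We prove that the full series is correct, and determine how accurately it represents a channel of finite size.

The channel is $Y=H^\dagger X+Z$, with white Gaussian noise $Z$ of unit variance. The $m\times n$ matrix $H$ is known to the receiver. It is zero mean circular complex Gaussian, with
\begin{equation}
E[H_{ik}H^*_{jl}]=\frac1nC_{ij}D_{kl},
\end{equation}
where $C,D$ are positive definite. A Gaussian input of covariance $PS\ne0$ gives the mutual information $f(H)$ below \cite{Tel}. We study its moment generating function $M$, which is entire:
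\begin{equation}
f(H)=\log\det(1+PH^\dagger SH),\qquad M(z)=E[e^{zf(H)}].
\end{equation}

The replica calculation was carried to the next order in \cite{MSS,MS}, without proof. Hachem, Khorunzhiy, Loubaton, Najim and Pastur \cite{HKLNP} proved the formula for the expectation with error $O(1/n)$, together with a central limit theorem. They assume that $P$ is fixed, that $m$ and $n$ are comparable, and that the correlation matrices have bounded norms and traces of order $n$. The maximisation over $S$ is treated to the same accuracy in \cite{DHLLN}, and a central limit theorem for real non-Gaussian entries is proved in \cite{LLP}. For uncorrelated entries, higher corrections have been derived from a Painlev\'e equation \cite{CM,LMC}.

There are also general theorems that expand smooth trace statistics of Gaussian matrices to every order \cite{Par,CGH,CN}, and \cite{CGH} reaches orders proportional to the matrix size. In view of these, an expansion at fixed $P$ with bounded correlations is to be expected. Their bounds, however, involve derivatives of the test function and norms of the coefficients, and so deteriorate as $P$, $\|C\|$ or $\|D\|$ grows. Finally, $M(z)$ is known exactly as a determinant whose size is that of the array \cite{SWLC,SMM}. This is our starting point, although the saddle point is not visible in it.

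Our bound has absolute constants and holds at every order. It assumes only that one explicit number $\Lambda$ exceeds $2$, with no separate condition on the dimensions, the correlations or the power. For fixed $P$ and bounded norms it improves the error $O(1/n)$ to one that is exponentially small in $n$, for every cumulant. For square uncorrelated channels it remains effective for all $P=o(n^2)$.

The main step is an exact series for $\log M(z)$ that can be centred at an arbitrary point of the positive quadrant. Centred at the saddle point, it replaces the replica integral for non-integer $z$. Its algebraic form is modelled on hypergeometric tau functions \cite{OS} and the Giambelli identity \cite{BOS}, and its independence of the centre is a version of the string equation of matrix models. The description of the coefficients by ribbon graphs is the usual one \cite{LZ}.

Sections 2 to 4 give the results. The proof of the main theorem occupies Appendices A to D.

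\section{Correlated entries: the expansion to all orders}

Let $c_1\ge\dots\ge c_m\ge0$ be the eigenvalues of $\frac PnS^{1/2}CS^{1/2}$, and let $d_1\ge\dots\ge d_n$ be those of $D$. Then $f$ has the law of $\log\det(1+cGdG^\dagger)$, where $c,d$ are the corresponding diagonal matrices and $G$ has independent standard complex Gaussian entries. Put
\[
A(x)=\prod_i(1+c_ix),\quad B(y)=\prod_j(1+d_jy),\quad
\Phi(x,y)=\log A(x)+\log B(y)-xy .
\]
The saddle point $(r,q)$ of $\Phi$ is the positive solution of
\begin{equation}
q=\sum_ia_i,\quad r=\sum_jb_j,\qquad
a_i=\frac{c_i}{1+c_ir},\quad b_j=\frac{d_j}{1+d_jq}.
\end{equation}
It is unique and depends continuously on $c,d$. Indeed, eliminating $q$ gives $\sum_jd_j/(r+d_jrq(r))=1$, and the left side decreases strictly from $\infty$ to $0$. Write $\alpha_l=\sum_ia_i^l$ and $\beta_l=\sum_jb_j^l$, and define
\begin{equation}
\Phi=\Phi(r,q),\qquad g=\alpha_2\beta_2,\qquad V=-\log(1-g),\qquad
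\Lambda=\frac{1-g}{a_1b_1}.
\end{equation}
After a rescaling of $r$ and $q$, the number $\Phi$ is the expectation found in \cite{SM}, and $g$ is the quantity so named there. The variance is printed in \cite{SM} as $2V$. The correct value is $V$, as in \cite{MSS,HKLNP}.

Since $\alpha_2\le a_1q$ and $\beta_2\le b_1r$, we have
\begin{equation}\label{lam}
\Lambda\ge\frac1{a_1b_1}-rq=\frac1{c_1d_1}+\frac r{d_1}+\frac q{c_1}
\ge\frac n{P\|S\|\|C\|\|D\|}.
\end{equation}
In particular $g<1$. Because $rq<\min(m,n)$, the first inequality also gives $V\le\log(1+\min(m,n)/\Lambda)$.

\subsection{The coefficients}

A ribbon graph is a graph, with loops and multiple edges allowed, together with a cyclic order of the half-edges at each vertex. Its faces are the boundary components of the thickened graph. Colour each vertex $A$ or $B$. A vertex of degree $l$ has weight $(-1)^{l-1}\alpha_l$ or $(-1)^{l-1}\beta_l$, according to its colour. An edge has weight
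\begin{equation}\label{prop}
\frac{-\beta_2}{1-g}\ \ (AA),\qquad \frac1{1-g}\ \ (AB),\qquad
\frac{-\alpha_2}{1-g}\ \ (BB),
\end{equation}
according to the colours of its ends. For $j\ge1$ let
\begin{equation}\label{Fj}
F_j(z)=\sum_{\mathcal G}\frac{z^{\mathrm{faces}(\mathcal G)}}{|\mathrm{Aut}\,\mathcal G|}
\prod(\text{vertex and edge weights}).
\end{equation}
The sum is over the finitely many connected coloured ribbon graphs that have all degrees at least $3$ and $j$ more edges than vertices. Automorphisms act on half-edges and preserve colours and cyclic orders. These are the Feynman rules of the replica integral.

By Euler's formula, $F_j$ contains only the positive powers among $z^{j+2},z^j,z^{j-2},\dots$. For example,
\begin{equation}
F_1(z)=z\Big(\frac{u_1}3-\frac{u_2}4-\frac{u_3}6\Big)
+z^3\Big(\Big(\frac13+g\Big)u_1-\frac{u_2}2-\frac{2u_3}3\Big),
\end{equation}
where
\[
u_1=\frac{\alpha_3\beta_3}{(1-g)^3},\qquad
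u_2=\frac{\alpha_4\beta_2^2+\beta_4\alpha_2^2}{(1-g)^2},\qquad
u_3=\frac{\alpha_3^2\beta_2^3+\beta_3^2\alpha_2^3}{(1-g)^3}.
\]

\subsection{The remainder}

For an integer $J\ge1$, and with $\log M(0)=0$, put
\[
\cR_J(z)=\log M(z)-z\Phi-\frac{z^2}2V-\sum_{j=1}^{J-1}F_j(z).
\]

\begin{theorem}
There are absolute constants $K,z_0>0$ such that the following holds for all $m,n,C,D,S,P$ as above.

(i) If $\Lambda>2$, then $M$ has no zeros in $|z|\le z_0$, and in this disc
\begin{equation}\label{main}
|\cR_J(z)|\le\Big(\frac{KJ}\Lambda\Big)^J\qquad\text{for every }J\ge1 .
\end{equation}

(ii) For each $R\ge1$ there is $K_R$, depending only on $R$, with this property. If $\Lambda\ge K_R(1+V)$, then $M$ has no zeros in $|z|\le R$, and Eq.~\ref{main} holds there with $K_R$ in place of $K$.
\end{theorem}

If $\Lambda>2$ and $\Lambda\ge eK$, the choice $J=\lfloor\Lambda/(eK)\rfloor$ gives
\begin{equation}
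|\cR_J(z)|\le e^{1-\Lambda/(eK)},\qquad |z|\le z_0 .
\end{equation}
We have not tried to compute good values of the constants.

By Cauchy's inequality, the truncated series gives the $\ell$th cumulant of $f$ with error at most $\ell!\,z_0^{-\ell}(KJ/\Lambda)^J$. Thus, for $\Lambda>2$,
\begin{align}
\Big|E[f]-\Phi-\sum_{j<J}F_j'(0)\Big|&\le\frac1{z_0}\Big(\frac{KJ}\Lambda\Big)^J,\label{mean}\\
\Big|\mathrm{Var}[f]-V-\sum_{j<J}F_j''(0)\Big|&\le\frac2{z_0^2}\Big(\frac{KJ}\Lambda\Big)^J .
\end{align}
Only odd $j$ contribute to the expectation, and only even $j$ to the variance. For instance, $E[f]=\Phi+u_1/3-u_2/4-u_3/6+O(\Lambda^{-3})$ with an absolute constant.

\section{Approximating the capacity}

Normalise $\Tr C=m$ and $\Tr D=n$. The ergodic capacity $\mathcal C$ is the maximum of $E[f]$ over $S\ge0$ with $\Tr S=m$. Put
\[
\rho=1+P\|C\|^2+P\frac mn\|C\|\|D\|,\qquad \Lambda_0=\frac n{\rho\|C\|\|D\|}.
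\]
If $\Lambda_0>2$, then for every $J\ge1$
\begin{equation}\label{cap}
\Big|\mathcal C-\max_{S\ge0,\ \Tr S=m,\ P\|S\|\le\rho}
\Big(\Phi+\sum_{j<J}F_j'(0)\Big)\Big|\le\frac1{z_0}\Big(\frac{KJ}{\Lambda_0}\Big)^J .
\end{equation}
When $P$, $m/n$, $\|C\|$ and $\|D\|$ are bounded, the best $J$ makes this exponentially small in $n$.

By Eqs.~\ref{lam} and \ref{mean}, it suffices to show that a maximiser of $E[f]$ has $P\|S\|\le\rho$. Put $W=H^\dagger H$ and $Q=1+PH^\dagger SH$. The gradient of $E[f]$ with respect to $S$ is $PL$, where $L=E[HQ^{-1}H^\dagger]$. At a maximiser, $LS=\lambda S$ with $\lambda$ the largest eigenvalue of $L$. Since $PS^{1/2}HQ^{-1}H^\dagger S^{1/2}\le1$, it follows that $P\lambda\|S\|\le1$.

The Cauchy--Schwarz inequality gives
\[
m\lambda\ge E\Tr(WQ^{-1})\ge\frac{(E\Tr W)^2}{E\Tr(WQ)} .
\]
Here $E\Tr W=m$, and by Wick's theorem
\[
E\Tr(WQ)=m+P\Tr(SC^2)+\frac{Pm}{n^2}\Tr(SC)\Tr D^2\le m\rho .
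\]
Hence $\lambda\ge1/\rho$, which proves Eq.~\ref{cap}.

\section{Uncorrelated entries: range of validity and optimality}

Let $C$, $D$ and $S$ be identity matrices. For $m=n$ the saddle point equations give
\[
\Lambda=\frac{n\sqrt{1+4P}}P ,
\]
so $\Lambda\to\infty$ as $n\to\infty$ whenever $P=o(n^2)$. Some lower bound on $\Lambda$ is necessary. If $P\to\infty$ with $n$ fixed, then $\Lambda\to0$ and $V\to\infty$, while the true variance stays bounded.

To see that Eq.~\ref{main} is optimal, take $m=2n$ with $n\ge3$ and let $P\to\infty$. Then $ra_i\to1/2$, $b_j/r=1/n$ and $\Lambda\to n$. Eq.~\ref{Fj} is unchanged by $a\to ra$, $b\to b/r$. Each $F_j$ therefore tends to $n^{-j}$ times a polynomial independent of $n$.

The Wishart formula $E\log\det G^\dagger G=\sum_{j=n+1}^{2n}\psi(j)$, where $\psi=\Gamma'/\Gamma$, and Binet's second integral for $\psi$ give
\begin{align*}
\lim_{P\to\infty}(E[f]-\Phi)&=2n(\psi(2n)-\log2n)-n(\psi(n)-\log n)\\
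&=2n\int_0^\infty\frac{t\,dt}{(t^2+n^2)(e^{2\pi t}+1)} .
\end{align*}
By Eq.~\ref{mean} and the uniqueness of asymptotic expansions, the limits of the $F_j'(0)$ are obtained by expanding $1/(t^2+n^2)$ in this integral. For odd $J$ the limiting error in Eq.~\ref{mean} is therefore exactly
\begin{equation}
2n^{2-J}\int_0^\infty\frac{t^J\,dt}{(t^2+n^2)(e^{2\pi t}+1)} .
\end{equation}
An even $J$ gives the same error as $J+1$.

For odd $J\le n$, the range $J/2\le t\le J$ contributes at least $(\gamma J/n)^J$, with an absolute constant $\gamma>0$. For every $J$, the range $n\le t\le n+1$ contributes at least $\gamma e^{-2\pi n}$. Thus the factor $J^J$ is needed, and no truncation has a worst case error smaller than a constant times $e^{-2\pi\Lambda}$.

\section*{Appendix A: an exact series with a free centre}

Appending zeros to $c$ or $d$ changes none of the quantities in the theorem. So we may take both lists to have the same length $n$. In proving (i) we may also take the entries of each list to be positive and distinct. Indeed, $\Phi,V,\Lambda,F_j$ are continuous in $c,d$, and so is $M$, locally uniformly in $z$. A uniform bound on $\cR_J$ keeps $M$ away from zero and passes to the limit.

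\paragraph{Two pairings.}
Fix $x,y\ge0$ and put $x_*=x+1/c_1$, $y_*=y+1/d_1$. We use functions $\phi(\zeta)$ that are holomorphic for $\re\zeta>-x_*$ and are bounded, on each smaller half-plane, by a polynomial in $|\zeta|$ times $e^{y|\zeta|}$. Functions $\chi(\xi)$ satisfy the same conditions with $y_*,x$ in place of $x_*,y$. Their Hadamard product is
\[
(\phi*\chi)(t)=\oint\phi(\zeta)\chi(t/\zeta)\frac{d\zeta}{2\pi i\zeta}.
\]
For $t=p>0$ it will be applied only to entire functions that obey the growth bounds in the whole plane, and the contour is $|\zeta|=\sqrt p$. For $t=-p<0$ the contour is any curve that winds once about $0$ and on which $\re\zeta>-x_*$ and $\re(-p/\zeta)>-y_*$. These conditions describe a half-plane with a disc removed, so the choice of curve is immaterial. For $|\re z|<1$ define
\begin{align*}
\langle\phi,\chi\rangle_+&=\int_0^\infty e^{-p}p^z(\phi*\chi)(p)\,dp,\\
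\langle\phi,\chi\rangle_-&=\frac{\sin\pi z}\pi\int_0^\infty e^{-p}p^{-z}(\phi*\chi)(-p)\,dp .
\end{align*}

The first integral clearly converges. For the second, choose $x<x'<x_*$ and $y<y'<y_*$. Use the contour $|\zeta|=x'$ for $p\le x'y'$, and the circle with diameter $[-x',p/y']$ for larger $p$. On the latter, $\re\zeta\ge-x'$ and $\re(-p/\zeta)\ge-y'$, and convexity in $|\zeta|$ gives
\[
y|\zeta|+xp/|\zeta|\le\text{const}+p\max(x/x',y/y').
\]
The maximum is less than $1$. Convergence is therefore absolute, and locally uniform in $x,y,z$. This justifies the interchanges and differentiations below.

On monomials,
\begin{equation}\label{mono}
\langle\zeta^i,\xi^j\rangle_+=\delta_{ij}\Gamma(z+1+j),\qquad
\langle\zeta^i,\xi^j\rangle_-=\delta_{ij}/\Gamma(z-j).
\end{equation}
Writing $L\chi=(\chi(\xi)-\chi(0))/\xi$, we also have
\begin{equation}\label{rules}
\begin{gathered}
\langle\zeta\phi,\chi\rangle_\pm=\langle\phi,\pm\chi'+zL\chi\rangle_\pm,\\
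\langle1,\chi\rangle_+=\Gamma(1+z)\chi(0),\qquad
\langle1,\chi\rangle_-=\chi(0)/\Gamma(z).
\end{gathered}
\end{equation}
For the first rule, note that $(\zeta\phi*\chi)(t)$ equals $t(\phi*L\chi)(t)$ and has derivative $(\phi*\chi')(t)$, and integrate by parts in $p$. The other two follow from $1*\chi=\chi(0)$.

\paragraph{The series.}
Put $\hat A(\zeta)=e^{-y\zeta}A(x+\zeta)/A(x)$ and $\hat B(\xi)=e^{-x\xi}B(y+\xi)/B(y)$, and define the kernels
\[
\cA(\zeta,\zeta')=\frac{\hat A(\zeta)/\hat A(\zeta')-1}{\zeta-\zeta'},\qquad
\cB(\xi,\xi')=\frac{\hat B(\xi)/\hat B(\xi')-1}{\xi-\xi'} .
\]
They are entire in the first variable. They satisfy the above growth conditions jointly in both variables, as one sees near the diagonal from the maximum principle. Form the product
\[
\prod_{i=1}^\ell\cA(\zeta_i,\zeta_i')\,\cB(\xi_{i+1},\xi_i'),\qquad \xi_{\ell+1}=\xi_1 .
\]
Pair each $\zeta_i$ with $\xi_i$ by $\langle\,,\rangle_+$, and each $\zeta_i'$ with $\xi_i'$ by $\langle\,,\rangle_-$. Call the result $T_\ell$. It is holomorphic in $z$ and is $O(z^\ell)$. We claim that, for all $x,y\ge0$,
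\begin{equation}\label{exact}
\log M(z)=z\Phi(x,y)+\sum_{\ell\ge1}\frac{(-1)^{\ell-1}}\ell T_\ell
\end{equation}
as formal power series in $z$.

\paragraph{Proof for $x=y=0$.}
We use the following published formula (\cite{SWLC}, Theorem 1; also \cite{SMM}). For distinct positive eigenvalues,
\begin{equation}\label{known}
\begin{gathered}
M(z)=\prod_{i=1}^n\Gamma(z+i)\,\frac{\det[\Psi_n(c_id_j)]}{\Delta(c)\Delta(d)},\\
\Psi_k(t)=\frac1{\Gamma(z+k)}\int_0^\infty e^{-u}(1+tu)^{z+k-1}du ,
\end{gathered}
\end{equation}
where $\Delta$ is the Vandermonde determinant. It is stated in \cite{SWLC} for imaginary $z$ and extends analytically to $\re z>-1$.

Integration by parts gives $\Psi_k=1/\Gamma(z+k)+t\Psi_{k-1}$. Writing $(1+tu)^{z-1}$ as a gamma integral gives
\[
\Psi_0(t)=\frac{\sin\pi z}\pi\int_0^\infty\frac{e^{-p}p^{-z}}{1+tp}\,dp .
\]
Hence $[\Psi_n(c_id_j)]=W+W'$, where
\[
W_{ij}=\sum_{l=0}^{n-1}\frac{(c_id_j)^l}{\Gamma(z+n-l)},\qquad
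W'_{ij}=(c_id_j)^n\Psi_0(c_id_j).
\]
The matrix $W$ is a diagonal matrix between two Vandermonde matrices. Computing its determinant turns Eq.~\ref{known} into $M=\det(1+W^{-1}W')$.

Partial fractions in $\zeta'$ give $\cA=\sum_i\lambda_i(\zeta)e_i(\zeta')$, with
\[
\lambda_i(\zeta)=\prod_{l\ne i}\frac{1+c_l\zeta}{c_i-c_l},\qquad
e_i(\zeta')=\frac{c_i^n}{1+c_i\zeta'} .
\]
Likewise $\cB=\sum_j\tilde\lambda_j\tilde e_j$, with $d$ in place of $c$. We have $W'_{ij}=\langle e_i,\tilde e_j\rangle_-$. The coefficient of $(-\zeta)^b$ in $\lambda_i$ is that of $t^{n-1-b}$ in the $i$th Lagrange polynomial for the nodes $c$. These coefficients form the inverse Vandermonde matrix, so Eq.~\ref{mono} gives $(W^{-1})_{ji}=\langle\lambda_i,\tilde\lambda_j\rangle_+$. Therefore $T_\ell=\Tr(W^{-1}W')^\ell$, which proves Eq.~\ref{exact} at the origin.

\paragraph{Moving the centre.}
Direct calculation gives
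\begin{gather*}
\partial_y\cA=-1-(\zeta-\zeta')\cA,\qquad
\partial_y\cB=(\partial_\xi+\partial_{\xi'})\cB,\\
(L_{\xi'}-L_\xi)\cB=-\cB(\xi,0)\cB(0,\xi').
\end{gather*}
Let $U_\ell$ be the open chain of $\ell$ kernels $\cB$ alternating with $\ell-1$ kernels $\cA$. It is paired as in $T_\ell$, and its two free end variables are set to zero. Thus $U_1=\cB(0,0)=\partial_y\Phi(x,y)$ and $U_\ell=O(z^{\ell-1})$.

Now differentiate $T_\ell$. By Eq.~\ref{rules}, each term $-1$ from $\partial_y\cA$ contributes $-zU_\ell$. The same equation transfers the factors $-\zeta$ and $\zeta'$ to the neighbouring kernels $\cB$, where they act as $-\partial_\xi-zL_\xi$ and $-\partial_{\xi'}+zL_{\xi'}$. The derivatives cancel $\partial_y\cB$. At each $\cB$ there remains $z(L_{\xi'}-L_\xi)\cB$, which contributes $-zU_{\ell+1}$. Hence
\[
\partial_yT_\ell=-z\ell\,(U_\ell+U_{\ell+1}).
\]
The derivative of the sum in Eq.~\ref{exact} telescopes to $-zU_1$, and this cancels $z\,\partial_y\Phi$. The right side is thus independent of $y$, and by symmetry of $x$. This proves Eq.~\ref{exact}.

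\section*{Appendix B: the remainder}

In this appendix $|z|\le1/8$. The letters $K$ and $\gamma$ denote large and small positive absolute constants, which may change from line to line.

Take $(x,y)=(r,q)$, and measure $\zeta$ and $\xi$ in units of $x_*=1/a_1$ and $y_*=1/b_1$. Put $\bar a_i=a_i/a_1$, $\bar b_j=b_j/b_1$ and
\[
\kappa=\frac1{a_1b_1},\qquad \nu_a=\kappa-\sum_i\bar a_i^2,\qquad
\nu_b=\kappa-\sum_j\bar b_j^2,\qquad \nu=\nu_a+\nu_b .
\]
In these units $\hat A(\zeta)=\prod_i(1+\bar a_i\zeta)e^{-\bar a_i\zeta}$, where $0\le\bar a_i\le1$ and $\sum_i\bar a_i=q/a_1\le\kappa$. The same holds for $\hat B$. The kernels are from now on formed in these units. We have $0\le\nu_a,\nu_b\le\kappa$ and $\Lambda=\nu-\nu_a\nu_b/\kappa$, so that
\[
2<\Lambda\le\nu<2\kappa .
\]

Rescale the variable $p$ of each pairing by $\kappa$. Parametrise the two pairings by
\begin{align*}
1+\zeta&=(1+s)e^{i\theta},&1+\xi&=(1+s)e^{-i\theta},\\
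1+\zeta'&=e^\delta+i\tau e^{\delta/2},&1+\xi'&=e^{-\delta}+i\tau e^{-\delta/2},
\end{align*}
with $s>-1$, $|\theta|\le\pi$ and $\tau,\delta\in\mathbb R$. Then
\[
p=\zeta\xi=s^2+4(1+s)\sin^2\frac\theta2,\qquad
p'=-\zeta'\xi'=\tau^2+4\sinh^2\frac\delta2 .
\]
At fixed $p'$ the point $\zeta'=e^{\delta/2}(2\sinh\frac\delta2+i\tau)$ winds once about $0$, while $\re\zeta'>-1$ and $\re\xi'>-1$. This is therefore an allowed contour. Computing the Jacobians gives $T_\ell=\int I_\ell(w)\,dw$, where $w=(s_i,\theta_i,\tau_i,\delta_i)_{i\le\ell}$ and
\begin{multline}\label{I}
I_\ell(w)=\Big(\frac{\kappa\sin\pi z}{\pi^3}\Big)^\ell\prod_i
\cA(\zeta_i,\zeta_i')\,\cB(\xi_{i+1},\xi_i')\,e^{-\kappa(p_i+p_i')}\\
\times\Big(\frac{p_i}{p_i'}\Big)^z(1+s_i)\Big(\cosh\frac{\delta_i}2+\frac{i\tau_i}2\Big).
\end{multline}
Absolute convergence follows from Steps 1 and 2 below. We set $I_\ell=0$ outside the stated range of $s_i,\theta_i$.

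Call the pairs $(s_i,\theta_i)$ and $(\tau_i,\delta_i)$ nodes. Each node occurs in one $\cA$ and one $\cB$. Let $|w|$ be the largest absolute value of a coordinate of $w$. Put $\hat\theta=|\theta|+\kappa^{-1/2}$ and $\hat\delta=|\delta|+\kappa^{-1/2}$. Our majorant is
\[
\cE(w)=\prod_i\frac{\kappa\,e^{-\gamma\kappa(s_i^2+\tau_i^2)}}
{(\hat\theta_i+\hat\delta_i)(\hat\theta_{i+1}+\hat\delta_i)}
\Big(\frac{s_i^2+\theta_i^2}{\tau_i^2+\delta_i^2}\Big)^{\re z}.
\]

\paragraph{Step 1: integrating the majorant.}
For every nonincreasing function $\omega\ge0$,
\begin{equation}\label{int}
\int_{\mathbb R^{4\ell}}\cE(w)\,(|w|+\kappa^{-1/2})\,\omega(|w|)\,dw
\le K^\ell\int_0^\infty\omega(t)\,dt .
\end{equation}
To see this, split the integral according to which of the $2\ell$ nodes attains $|w|$. Suppose it is $(s_1,\theta_1)$; the other cases are alike. Then
\[
(|w|+\kappa^{-1/2})\,\omega(|w|)\le\hat\theta_1(1+\sqrt\kappa|s_1|)\,\omega(|\theta_1|).
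\]
For real $|t|\le1/8$, scaling by $\sqrt\kappa$ shows that
\[
\int\sqrt\kappa\,e^{-\gamma\kappa s^2}(1+\sqrt\kappa|s|)(s^2+\theta^2)^t\,ds\le K\hat\theta^{2t}.
\]
Use this to integrate out every $s_i$ and $\tau_i$. Then pass to the variables $\log\hat\theta_i$ and $\log\hat\delta_i$, and share the factors at each node equally between its two links. Each of the $2\ell$ links of the cycle now carries
\[
\frac{(\hat\theta\hat\delta)^{1/2}}{\hat\theta+\hat\delta}
\Big(\frac{\hat\theta}{\hat\delta}\Big)^{\re z}
\le\exp\Big(-\frac14|\log\hat\theta-\log\hat\delta|\Big).
\]
Bound one link by $1$, and integrate along the remaining path from its ends towards $\theta_1$. Each integration costs a constant. What is left is $\int\omega(|\theta_1|)\,d\theta_1$. This proves Eq.~\ref{int}.

\paragraph{Step 2: a global bound.}
Let $h(t)=|t|-1+e^{-|t|}$. We show that
\begin{equation}\label{glob}
|I_\ell(w)|\le(K|z|)^\ell\,\cE(w)\,e^{-\gamma\nu h(|w|)} .
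\end{equation}

For any complex $\zeta$ put $s=|1+\zeta|-1$. For $0\le a\le1$ we have $|1+a\zeta|\le e^{a\re\zeta+a^2|\zeta|^2/2}$, and also $|1+a\zeta|\le e^{as}$. Moreover $s-\re\zeta=(|\zeta|^2-s^2)/2\ge0$. The two inequalities bound the left side below by $e^{-\nu_a|\zeta|^2/2}$ and by $e^{-\kappa s^2/2}$, respectively. Their geometric mean gives
\begin{equation}\label{ferm}
\max(1,|\hat A(\zeta)|)\,e^{-\kappa|\zeta|^2/2}\le e^{-(\kappa s^2+\nu_a|\zeta|^2)/4}.
\end{equation}

Next put $\lambda(t)=e^t-1-t$ and $\lambda_a(t)=\log\hat A(e^t-1)+\kappa\lambda(t)$. Then $\lambda_a(0)=\lambda_a'(0)=0$ and
\begin{equation}\label{second}
\lambda_a''(t)=\sum_i\frac{\bar a_i(1-\bar a_i)e^t}{(1-\bar a_i+\bar a_ie^t)^2}
+\Big(\kappa-\sum_i\bar a_i\Big)e^t .
\end{equation}
For real $t$ this is at least $\nu_ae^{-|t|}$, so $\lambda_a\ge\nu_ah$. Also $\kappa\lambda\ge\nu_ah$. Since $|\hat A(\zeta')|\ge\hat A(\re\zeta')$, we obtain
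\begin{equation}\label{bos}
\max(1,|\hat A(\zeta')|^{-1})\le e^{\kappa\lambda(\delta)-\nu_ah(\delta)} .
\end{equation}
The same holds for $\hat B(\xi')$, with $-\delta$ and $\nu_b$. Because $\lambda(\delta)+\lambda(-\delta)=p'-\tau^2$, the product of these two bounds with $e^{-\kappa p'}$ is $e^{-\kappa\tau^2-\nu h(\delta)}$.

For the kernel we claim that
\begin{equation}\label{ker}
|\cA(\zeta,\zeta')|\,e^{-\kappa|\zeta|^2/2}\le
K\,\frac{\max(1,|\hat A(\zeta')|^{-1})}{|\zeta-\zeta'|+\kappa^{-1/2}}\,
e^{-(\kappa s^2+\nu_a|\zeta|^2)/8}.
\end{equation}
If $|\zeta-\zeta'|\ge\kappa^{-1/2}$, this follows from Eq.~\ref{ferm}. Otherwise apply the maximum principle to $u\mapsto\cA(u,\zeta')e^{-\kappa\bar\zeta(u-\zeta)}$ on the circle $|u-\zeta|=2\kappa^{-1/2}$. It bounds the left side by $e^2\max_u|\cA(u,\zeta')|e^{-\kappa|u|^2/2}$. On this circle $|u-\zeta'|\ge\kappa^{-1/2}$, and $s$ and $|\zeta|$ change by at most $2\kappa^{-1/2}$. So Eq.~\ref{ferm} again gives the claim.

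To estimate the denominator, use
\begin{gather*}
\zeta-\zeta'=e^{i\theta}-e^\delta+se^{i\theta}-i\tau e^{\delta/2},\\
|e^{i\theta}-e^\delta|^2=4e^\delta\Big(\sinh^2\frac\delta2+\sin^2\frac\theta2\Big).
\end{gather*}
Treating $\delta\ge-1$ and $\delta<-1$ separately, we find that $|\theta|+|\delta|$ is at most $K(1+|\delta|)(|\zeta-\zeta'|+|s|+|\tau|)$. Hence
\[
\frac1{|\zeta-\zeta'|+\kappa^{-1/2}}\le
\frac{K(1+|\delta|)(1+\sqrt\kappa|s|+\sqrt\kappa|\tau|)}{\hat\theta+\hat\delta}.
\]
The estimates for $\cB$ are the same, with $\theta$ and $\delta$ reversed in sign. Finally,
\[
\gamma\le\frac p{s^2+\theta^2}\le2,\qquad 1\le\frac{p'}{\tau^2+\delta^2}\le e^{|\delta|}.
\]

Insert these bounds in Eq.~\ref{I}. The polynomial factors in $\sqrt\kappa s$ and $\sqrt\kappa\tau$ are absorbed by the Gaussians. At each node, the factors that grow with $\delta$ total at most $Ke^{|\delta|}\le Ke^{1+\nu h(\delta)/2}$, because $\nu>2$. Since $h(t)\le t^2/2$ and $\nu<2\kappa$, Eq.~\ref{glob} follows.

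\paragraph{Step 3: a local holomorphic bound.}
In Eq.~\ref{I} make the substitutions
\[
w\to\varepsilon w,\quad \kappa\to\kappa/\varepsilon^2,\quad
\log\hat A\to\varepsilon^{-2}\log\hat A,\quad\log\hat B\to\varepsilon^{-2}\log\hat B,
\]
and multiply by $\varepsilon^{4\ell}$. Call the result $I_\ell(\varepsilon,w)$. Let $w\in\mathbb R^{4\ell}$ have no vanishing node, and let $\varepsilon$ be complex with $|\varepsilon||w|\le\varepsilon_0$, a small absolute constant. Then
\[
\frac p{p'}=\frac{s^2+\theta^2}{\tau^2+\delta^2}\,(1+O(\varepsilon_0)),
\]
the Jacobians are bounded, and $I_\ell(\varepsilon,w)$ is holomorphic in $\varepsilon$, including at $0$. We show that
\begin{equation}\label{loc}
|I_\ell(\varepsilon,w)|\le(K|z|)^\ell\,\cE(w)\,e^{-\gamma\nu|w|^2}.
\end{equation}

Each kernel takes one factor $\varepsilon$ and becomes $(e^\Xi-1)/\eta$. For $\cA$,
\[
\eta=\frac{\zeta-\zeta'}\varepsilon,\qquad
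\Xi=\frac{\log\hat A(\zeta)-\log\hat A(\zeta')}{\varepsilon^2}.
\]
Let $\varrho=|s|+|\theta|+|\tau|+|\delta|$ for its two nodes. Then $\eta=s-\delta+i(\theta-\tau)+O(\varepsilon_0\varrho)$, so that
\[
|\eta|\ge\tfrac12(|\theta|+|\delta|)-2(|s|+|\tau|).
\]
Since $|(\log\hat A)'(\zeta)|\le2\kappa|\zeta|$ for $|\zeta|\le1/2$, we also have $|\Xi|\le K\kappa\varrho|\eta|$. The kernel is therefore at most $\max(1,|e^\Xi|)\min(2/|\eta|,K\kappa\varrho)$. Use the first entry of the minimum when $|\theta|+|\delta|\ge8(|s|+|\tau|)+\kappa^{-1/2}$, and the second otherwise. This gives
\begin{equation}\label{kerloc}
\Big|\frac{e^\Xi-1}\eta\Big|\le
\frac{K(1+\kappa s^2+\kappa\tau^2)}{\hat\theta+\hat\delta}\,\max(1,|e^\Xi|).
\end{equation}

Whichever entries the maxima select, a node $(s,\theta)$ now carries the factor $|e^{\Theta/\varepsilon^2}|$, where
\[
\Theta=e_1\log\hat A(\zeta)+e_2\log\hat B(\xi)-\kappa\zeta\xi,\qquad e_1,e_2\in\{0,1\}.
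\]
A node $(\tau,\delta)$ carries $|e^{-\Theta/\varepsilon^2}|$, with $\zeta',\xi'$ in place of $\zeta,\xi$. Write $1+\zeta=e^{t_1}$ and $1+\xi=e^{t_2}$. Then $\zeta\xi=\lambda(t_1+t_2)-\lambda(t_1)-\lambda(t_2)$. By Eq.~\ref{second}, $\lambda_a''(t)=\nu_a(1+O(|t|))$ for small complex $t$. Hence
\begin{multline*}
\Theta=\tfrac12\big(\nu_1t_1^2+\nu_2t_2^2-\kappa(t_1+t_2)^2\big)\\
+O\big(\nu_1|t_1|^3+\nu_2|t_2|^3+\kappa|t_1+t_2|^3\big),
\end{multline*}
with $\nu_1\in\{\nu_a,\kappa\}$ and $\nu_2\in\{\nu_b,\kappa\}$. Put $\bar\nu=\nu_1+\nu_2$, which lies in $[\nu,2\kappa]$.

At a node $(s,\theta)$ we have $t_{1,2}/\varepsilon=\pm i\theta+s(1+O(\varepsilon_0))$. The variable $\theta$ cancels in $t_1+t_2$, and so
\begin{align*}
\re(\Theta/\varepsilon^2)&=\tfrac12\bar\nu(s^2-\theta^2)-2\kappa s^2
+O\big(\varepsilon_0(\kappa s^2+\bar\nu\theta^2)\big)\\
&\le-\tfrac12\kappa s^2-\tfrac14\nu\theta^2 .
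\end{align*}
At a node $(\tau,\delta)$ we have $t_{1,2}/\varepsilon=\pm\delta+i\tau(1+O(\varepsilon_0))$. The same calculation gives $\re(-\Theta/\varepsilon^2)\le-\frac12\kappa\tau^2-\frac14\nu\delta^2$. Together with Eq.~\ref{kerloc}, this proves Eq.~\ref{loc}.

\paragraph{Step 4: summation.}
Let $I_{\ell,j}(w)$ be the coefficient of $\varepsilon^j$ in $I_\ell(\varepsilon,w)$. By Cauchy's inequality, it is bounded by $(|w|/\varepsilon_0)^j$ times the right side of Eq.~\ref{loc}. Since $I_\ell(-\varepsilon,w)=I_\ell(\varepsilon,-w)$, it integrates to zero for odd $j$.

For $|w|\le\varepsilon_0/2$, sum the tail of the Taylor series at $\varepsilon=1$. For larger $|w|$, bound each term separately and use Eq.~\ref{glob}. In both cases
\begin{multline*}
\Big|I_\ell-\sum_{j<2J}I_{\ell,j}\Big|\le(K|z|)^\ell\cE(w)\\
\times\Big[2\Big(\frac{2|w|}{\varepsilon_0}\Big)^{2J}e^{-\gamma\nu|w|^2}
+1_{|w|>\varepsilon_0/2}\,e^{-\gamma\nu h(|w|)}\Big].
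\end{multline*}
With a smaller $\gamma$, the bracket is at most
\[
|w|\,(KJ/\nu)^{J-1/2}e^{-\gamma\nu|w|^2}+K|w|\,e^{-\gamma\nu}e^{-\gamma h(|w|)} .
\]
By Eq.~\ref{int} and the inequality $e^{-t}\le(J/t)^J$, the integral over $w$ is at most $(K|z|)^\ell(KJ/\nu)^J$. Here the constant multiplying $|z|$ does not depend on $J$.

Choose $z_0$ so that $Kz_0\le1/2$, and put
\[
G_j(z)=\sum_{\ell\ge1}\frac{(-1)^{\ell-1}}\ell\int I_{\ell,2j}(w)\,dw .
\]
By Eq.~\ref{int}, these series and the series in Eq.~\ref{exact} converge uniformly on $|z|\le z_0$. The right side of Eq.~\ref{exact} is thus a holomorphic logarithm of $M$ on that disc. Since $\nu\ge\Lambda$, we have proved there that
\begin{equation}\label{G}
\Big|\log M-z\Phi-\sum_{j=0}^{J-1}G_j\Big|\le\Big(\frac{KJ}\Lambda\Big)^J,\qquad
|G_J|\le\Big(\frac{KJ}\Lambda\Big)^J
\end{equation}
for all $J\ge1$.

\section*{Appendix C: the coefficients}

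We show that $G_0=z^2V/2$ and $G_j=F_j$ for $j\ge1$. With Eq.~\ref{G}, this proves part (i).

\paragraph{A formal identity.}
For a permutation $\pi$, let $\#\pi$ be its number of cycles. Given indeterminates $s_1,s_2,\dots$, let $s_\pi$ be the product over the cycles of $(-1)^{l-1}s_l$, where $l$ is the cycle length. Define $t_\sigma$ in the same way, and put
\begin{equation}\label{W}
\mathcal W=\sum_{e\ge0}\frac1{e!}\sum_{\pi,\sigma\in S_e}z^{\#(\pi\sigma)}s_\pi t_\sigma .
\end{equation}
Transitive pairs $(\pi,\sigma)$ encode connected bipartite ribbon graphs with labelled edges. The cycles of $\pi$, $\sigma$ and $\pi\sigma$ are the $A$ vertices, the $B$ vertices and the faces \cite{LZ}. So $\log\mathcal W$ is the sum over such graphs of $z^{\mathrm{faces}}/|\mathrm{Aut}|$ times the vertex weights.

Set $\log\hat A=\sum_l(-1)^{l-1}s_l\zeta^l/l$, and define $\hat B$ likewise from the $t_l$. Compute $T_\ell$ formally by Eq.~\ref{mono}. Then
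\begin{equation}\label{formal}
\sum_{\ell\ge1}\frac{(-1)^{\ell-1}}\ell T_\ell=\log\mathcal W .
\end{equation}
If $s_l$ is given degree $l$, each side has finitely many terms in each degree.

To prove Eq.~\ref{formal}, take $s_l=\sum_ic_i^l$ and $t_l=\sum_jd_j^l$. Write $\Tr_\rho X$ for the product of $\Tr X^l$ over the cycles of $\rho$. We use the expansion
\[
\det(1+X)^z=\sum_e\frac1{e!}\sum_{\rho\in S_e}\mathrm{sgn}(\rho)\,z^{\#\rho}\Tr_\rho X
\]
and Wick's formula (see \cite{HSS})
\[
E\Tr_\rho(cGdG^\dagger)=\sum_{\pi\sigma=\rho}\Tr_\pi c\,\Tr_\sigma d .
\]
They show that $\mathcal W$ is the asymptotic series of $M(z)$ when $c$ is scaled to zero. The Taylor remainders are integrable, since they are bounded by polynomials in $\|G\|$.

In the same limit, the matrix $W^{-1}W'$ of Appendix A tends to zero, and $\Psi_0(t)\sim\sum_jt^j/\Gamma(z-j)$. The asymptotic series of $\log M=\log\det(1+W^{-1}W')$ is therefore the left side of Eq.~\ref{formal}. The first $n$ power sums of $n$ variables are algebraically independent, and $n$ is arbitrary. So the identity holds for indeterminates.

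\paragraph{Reduction to monomials.}
In $I_\ell(\varepsilon,w)$, multiply $\log\hat A$ and $\log\hat B$ by a complex parameter $\mu$. Each kernel becomes $\mu(\Xi/\eta)\int_0^1e^{u\mu\Xi}du$. The Taylor coefficients in $\varepsilon$ of $\Xi$ and $\Xi/\eta$ are polynomials in $w$. Hence $I_{\ell,j}$ is bounded by a polynomial times a product over the nodes. The factor at $(s,\theta)$ is
\[
(s^2+\theta^2)^{\re z}\exp\Big(-\big[\kappa-\tfrac12|\mu|(2\kappa-\nu)\big](s^2+\theta^2)\Big),
\]
and the factor at $(\tau,\delta)$ is similar, with $-\re z$. So $\int I_{\ell,j}\,dw$ is holomorphic in $\mu$ on a disc of radius $2\kappa/(2\kappa-\nu)>1$. We may therefore expand it in $\mu$ and sum the series at $\mu=1$.

At each order in $\mu$ and $\varepsilon$, the kernels contribute finitely many monomials in $\zeta/\varepsilon$ and $\xi/\varepsilon$ at each node. For real $\varepsilon>0$, the exact integral of such a monomial against the weight of its node does not depend on $\varepsilon$. After undoing the changes of scale, it is given by Eq.~\ref{mono}. By Laplace's method, its asymptotic expansion is obtained by integrating its Taylor coefficients in $\varepsilon$ over the plane. Hence the constant coefficient integrates to the value in Eq.~\ref{mono}, and the others integrate to zero.

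It follows that $\sum_j\varepsilon^j\int I_{\ell,j}\,dw$ is the formal $T_\ell$ with
\[
s_1=t_1=0,\qquad s_l=\mu\varepsilon^{l-2}\alpha_l,\qquad
t_l=\mu\varepsilon^{l-2}\beta_l\qquad(l\ge2).
\]
Only finitely many $\ell$ contribute to a given power of $z$. By Eq.~\ref{formal}, $G_j$ is therefore the sum over connected bipartite ribbon graphs that have no vertex of degree $1$ and $j$ more edges than vertices.

\paragraph{Removing the vertices of degree two.}
For $j=0$ the graphs are cycles. The cycle with $2i$ edges has two faces, $2i$ automorphisms and weight $g^i$. Thus
\[
G_0=z^2\sum_{i\ge1}\frac{g^i}{2i}=\frac{z^2}2V .
\]
For $j\ge1$, erasing the vertices of degree $2$ leaves a graph of the kind in Eq.~\ref{Fj}, with the same faces. Conversely, each edge of such a graph may be replaced by any path along which the colours alternate. Summing over these paths gives $\sum_{i\ge0}g^i$ for an $AB$ edge, $-\beta_2\sum_ig^i$ for an $AA$ edge, and $-\alpha_2\sum_ig^i$ for a $BB$ edge. These are the weights in Eq.~\ref{prop}. The symmetry factors agree by the orbit--stabiliser theorem. Hence $G_j=F_j$.

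\section*{Appendix D: larger discs}

We prove part (ii). Let $k\ge1$ be an integer, and let $K_k$ denote constants that depend only on $k$. We first show that
\begin{equation}\label{mom}
M(\pm k)\,e^{\mp k\Phi}\le K_k\,\kappa^{k^2}\qquad\text{if }\Lambda\ge K_k .
\end{equation}
We use the standard replica integrals, with $\hat A,\hat B$ in the units of Appendix B.

\paragraph{Positive moments.}
Let $Z$ be a $k\times k$ standard complex Gaussian matrix. Then $M(k)=E[\det A(Z)\det B(Z^\dagger)]$, because both sides are polynomials which by Wick's formula equal Eq.~\ref{W} at $z=k$. Only equal degrees in $Z$ and $Z^\dagger$ contribute to such an expectation. So $(Z,Z^\dagger)$ may be replaced by $(tZ,Z^\dagger/t)$ for any $t>0$. Take $t=\sqrt{r/q}$, translate $Z$ by $\sqrt{rq}$, and rescale once more. This gives
\[
M(k)e^{-k\Phi}=E[\det\hat A(Z/\sqrt\kappa)\det\hat B(Z^\dagger/\sqrt\kappa)].
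\]
Apply $|\hat A(\zeta)|\le e^{(\kappa-\nu_a)|\zeta|^2/2}$, and its analogue for $\hat B$, to the eigenvalues. The squared moduli of the eigenvalues of $Z$ sum to at most $\Tr ZZ^\dagger$. The expectation is thus at most $(2\kappa/\nu)^{k^2}\le\kappa^{k^2}$.

\paragraph{Negative moments.}
Let $X$ and $Y$ be independent standard complex Gaussian matrices of sizes $m\times k$ and $n\times k$. Writing the inverse determinants as Gaussian integrals gives $M(-k)=E\exp(-\Tr(X^\dagger cX\,Y^\dagger dY))$. Tilt the laws of $X$ and $Y$ by $e^{-r\Tr X^\dagger cX}$ and $e^{-q\Tr Y^\dagger dY}$. With $a,b$ regarded as diagonal matrices, the result is
\begin{gather*}
M(-k)e^{k\Phi}=E\,e^{-\kappa\Tr(u-1)(v-1)},\\
u=1+b_1(X^\dagger aX-q),\qquad v=1+a_1(Y^\dagger bY-r).
\end{gather*}
Both $u$ and $v$ are positive definite, since $b_1q<1$ and $a_1r<1$.

Let $T_0>0$ solve $T_0uT_0=v$, and put $u_0=T_0^{1/2}uT_0^{1/2}$, so that $\Tr u_0^2=\Tr uv$. Let $T=T_0^{1/2}e^QT_0^{1/2}$, where $Q$ is Hermitian and $\|Q\|\le\kappa^{-1/2}$. Then
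\[
\Tr(Tu+T^{-1}v)=2\Tr(u_0\cosh Q)\le\Tr uv+k+2k/\kappa .
\]
The measure $dT/\det T^k$ on positive matrices is invariant under congruence. It gives this set of $T$ a mass of at least $\kappa^{-k^2/2}/K_k$. Hence
\[
e^{-\kappa\Tr(u-1)(v-1)}\le K_k\kappa^{k^2/2}
\int e^{-\kappa\Tr(T-1)u-\kappa\Tr(T^{-1}-1)v}\,\frac{dT}{\det T^k}.
\]
Now $E\,e^{-\kappa\Tr(T-1)u}=e^{-\kappa\Tr(T-1)}/\det\hat A(T-1)$, and similarly for $v$. If $T$ has eigenvalues $e^{\delta_i}$, Eq.~\ref{bos} bounds the expectation of the integrand by $e^{-\nu\sum_ih(\delta_i)}$. In these variables the measure has density proportional to $\prod_{i<j}\sinh^2\frac{\delta_i-\delta_j}2$. The integral is therefore bounded for $\nu\ge K_k$, and Eq.~\ref{mom} follows.

\paragraph{Interpolation.}
Take $k=\lceil2R\rceil$. Since $F_j$ has degree at most $j+2$, Eq.~\ref{G} gives
\[
|F_j(z)|\le\epsilon_j:=(K'j/\Lambda)^j\qquad\text{for }|z|\le k,
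\]
where $K'\ge K$ depends only on $R$. Put $J_0=\lfloor\Lambda/(2eK')\rfloor$, which is large if $K_R$ is large. Then $\epsilon_{j+1}\le\epsilon_j/2$ for $j<J_0$. Consider the entire function
\[
N(z)=M(z)\exp\Big(-z\Phi-\frac{z^2}2V-\sum_{j<J_0}F_j(z)\Big)-1 .
\]
Part (i) gives $|N|\le2e^{-J_0}$ on $|z|\le z_0$. On $|z|\le k$ we have $|N|\le K_k\kappa^{2k^2}$. This follows from $|M(z)|\le M(\re z)$, the log-convexity of $M$, Eq.~\ref{mom} and $e^V\le\kappa$.

Since $\log\kappa=V+\log\Lambda$, Hadamard's three circles theorem now gives $|N|\le e^{-\gamma_R\Lambda}\le1/2$ on $|z|\le R$, provided that $\Lambda\ge K_R(1+V)$. Here $\gamma_R>0$ depends only on $R$. So $M$ has no zeros in this disc, and $|\cR_{J_0}|\le2e^{-\gamma_R\Lambda}$ there.

For $J\le J_0$ we have $|\cR_J-\cR_{J_0}|\le2\epsilon_J$. For $J>J_0$ we have $2eK'J/\Lambda>1$, so the same difference is at most $J(2eK'J/\Lambda)^J$. Finally, $e^{-\gamma_R\Lambda}\le(J/(\gamma_R\Lambda))^J$. Enlarging $K_R$ gives part (ii), and the theorem is proved.

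\end{document}
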